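# Anticausal Interpolation from a Bounded Number of Labels for Homogeneous Mechanisms and Multivariate Causes

Claude

*Autonomous unpublished manuscript*

## Abstract

Janzing and Schölkopf (2015) showed that unlabelled effects improve on linear interpolation for a noiseless monotone relation between two scalars. We give conditions under which they replace almost all labels once the cause has dimension $d\ge2$.

The cause is spread over a region of linear size $L$, with an unknown density obtained by dilating a fixed locally Lipschitz one. The mechanism may be noisy and non-Gaussian and may take values in any space. We assume that a known similarity test on effects accepts close causes and rejects distant ones. Independence of cause and mechanism is formalized as homogeneity: at intermediate distances, the outcome of the test follows an unknown translation-invariant local rule in an i.i.d. environment.

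As $L\to\infty$, a polynomial-time method then locates the cause of a new effect within $(\log L)^{O(1)}$, with any prescribed confidence, from $L^d\log^4L$ unlabelled effects and a number of labels independent of $L$. If the density is positive everywhere, $d+1$ labels suffice. Over this class, accuracy and sample size are optimal up to logarithmic factors even among learners whose points are all labelled. The conclusion fails without unlabelled data, without homogeneity, and for $d=1$.

**Keywords:** semi-supervised learning, anticausal learning, independence of cause and mechanism, manifold learning, stochastic homogenization

## 1. Introduction

In semi-supervised learning (SSL), labelled pairs are supplemented by inputs without labels. These inputs describe only the input distribution, so their value depends on how that distribution is related to the function to be learned. Schölkopf et al. (2012) proposed that causality governs this relation. If the distribution of a cause $C$ and the mechanism producing its effect $E$ arise independently, unlabelled causes should be useless for predicting $E$, whereas unlabelled effects may help to predict $C$.

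Janzing and Schölkopf (2015) proved a version of this claim for an increasing bijection $E=g(C)$ of $[0,1]$. Following Daniušis et al. (2010), they expressed independence as uncorrelatedness of the cause density and the slope of $g$, or its logarithm. Their method beats linear interpolation in the anticausal direction only. The analysis is noiseless and one-dimensional, takes $P_E$ as known, and compares with one particular baseline. They asked for notions of independence that remain informative in more realistic settings.

Our goal is to find out how much independence can be worth with noise, several dimensions and finitely many unlabelled points, when every competing learner is allowed. We consider the following **interpolation problem**:

*A cause $C\in\mathbb R^d$ ranges over about $L^d$ unit cells and produces an effect through an unknown noisy mechanism. Similar effects indicate causes at bounded distance. Given $n$ labelled pairs, $m$ unlabelled effects and a new effect $e_0$, estimate its cause $c_0$.*

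With a labelled point in every cell, a nearest neighbour gives bounded error. We show that for $d\ge2$ and homogeneous mechanisms, all but boundedly many of these labels can be discarded, at the price of logarithmic factors in error and sample size. The results are as follows, under the assumptions of Section 2.

| Setting | Outcome |
|---|---|
| Anticausal, $d\ge2$, $m=\lceil L^d\log^4L\rceil$, bounded $n$ | error $(\log L)^{O(1)}$ (Theorem 1) |
| Local mechanisms, $o(L^d)$ points, even if all are labelled | error of order $L$ (Lemma 3) |
| Homogeneity dropped, $P_E$ known | worst-case error at least of order $Ln^{-1/d}$ (Lemma 4) |
| $d=1$, $m\ge L\log^2L$, bounded $n$ | worst-case error at least of order $L/\sqrt m$ (Lemma 5) |
| Causal direction | no gain from unlabelled data (Lemma 2) |

Several earlier results are related. Wu et al. (2022) compare causal and anticausal rates in parametric models. Niyogi (2013) obtains large gains from unlabelled data by assuming that the target is a simple function on the data manifold. Here a relation of that kind is a conclusion. Latent variables are in general not identifiable from nonlinear observations (Hyvärinen and Pajunen, 1999), but random mechanisms become geometrically regular as the number of observed coordinates grows (Whiteley et al., 2022; Ghosh et al., 2023). We allow local distortion that never vanishes, and average over the space of causes instead. Stationarity has also been used to recover a deformation from a densely observed Gaussian field (Anderes and Chatterjee, 2009). Our argument uses neither Gaussianity nor the behaviour of the mechanism at infinitesimal scales.

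The tools come from quantitative stochastic homogenization (Gloria and Otto, 2011; Armstrong et al., 2019). Close analytic precedents are the heat kernel estimates of Dario and Gu (2021) on percolation clusters and the spectral estimates of Armstrong and Venkatraman (2023) on Poisson point clouds. Our graph depends on an unknown mechanism and on an unknown nonuniform density, whose influence has to be removed to relative precision $1/L$. We prove the required estimates directly.

Section 2 states the model. Section 3 describes what can be achieved when one of its ingredients is missing. Section 4 presents the method and proves the main theorem.

## 2. Asymmetries Between Cause and Effect for Noisy Multivariate Relations

Let $p$ be a bounded probability density on $\mathbb R^d$ such that $\{p>0\}$ is open and $p$ is locally Lipschitz on that set. The cause has density $L^{-d}p(c/L)$ and the effect is

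$$E=g(C,N),$$

where $N$ is independent noise. The function $g$ is drawn once, independently of all causes and noise values, and takes values in an arbitrary measurable space. The test pair has index $0$, the labelled pairs have indices $1,\dots,n$, and there are $m$ further, unlabelled effects.

We let $L\to\infty$ with $d$, $p$ and an integer $R\ge2$ fixed. The mechanism and the space of effects may depend on $L$. The *cell* of $c$ is $z=\lfloor c\rfloor\in\mathbb Z^d$, which we identify with $z+[0,1)^d$.

### 2.1 Resolution

The learner can test whether two effects are *neighbours*. This is a symmetric relation, given for instance by a threshold on their distance.

**Assumption 1 (finite resolution)** *With probability tending to one, the following holds for all pairs of sampled effects. They are neighbours if their causes satisfy $|c-c'|_\infty\le2$, and they are not neighbours if $|c-c'|_\infty>R$.*

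Counting steps in the neighbour graph of a dense sample then gives distances between causes up to a constant factor. At distance $L$, this leaves an error of order $L$.

### 2.2 Homogeneity

**Independence Assumption 2 (homogeneous mechanism)** *Together with $g$, i.i.d. variables $(\zeta_z)_{z\in\mathbb Z^d}$ are drawn. There is a measurable function $F$ such that, for $|c-c'|_\infty\le R$ and $z=\lfloor c\rfloor$, the effects $g(c,u)$ and $g(c',u')$ are neighbours exactly when*

$$F\big(c-z,\ u,\ c'-z,\ u',\ (\zeta_{z+j})_{|j|_\infty\le2R}\big)=1.$$

The realized mechanism may differ strongly from place to place, but the rule generating it takes no account of where the causes are concentrated. The learner knows neither $F$ nor the laws of $\zeta_z$ and $N$. No isotropy is assumed. Expressing independence through invariance follows Besserve et al. (2018).

We call the mechanism *local* if $g(c,u)$ itself is a fixed function of $c-z$, $u$ and $(\zeta_{z+j})_{|j|_\infty\le R}$. Local mechanisms satisfy Assumption 2.

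For an example with $R\ge4$, place at each lattice site a landmark with i.i.d. attributes, including a continuously distributed signature. A sensor at $c$ reports the unordered set of signatures it sees. It sees all landmarks within maximum distance $2$ and none beyond $R/2$. In between, visibility depends arbitrarily on noise and on the attributes and relative positions of the landmarks in range. Two reports are neighbours if they share a signature.

Another example is $E=g_0(C)+N\in\mathbb R^D$, where $N$ is bounded, $g_0$ is bi-Lipschitz, and the derivative of $g_0$ is generated locally from $\zeta$. Both assumptions hold for a suitable distance threshold and a suitable $R$. For $d=D=1$, this includes increasing functions with i.i.d. slopes in a compact subinterval of $(0,\infty)$.

**Lemma 1 (local features are uncorrelated with the cause density)** *Let $p$ be a Lipschitz density on $(0,1)^d$ and let $L$ be an integer. Let $\psi(c)$ be a uniformly bounded function of $c-z$ and $(\zeta_{z+j})_{|j|_\infty\le R}$. Then, with respect to Lebesgue measure on $(0,1)^d$, the covariance $\mathrm{Cov}[\psi(L\,\cdot),p]$ has root mean square $O(L^{-1}+L^{-d/2})$.*

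**Proof** The covariance is $\int\psi(Ly)(p(y)-1)\,dy$. Up to $O(1/L)$ it equals $L^{-d}\sum_z\psi_z(p_z-1)$, where $\psi_z$ and $p_z$ are the cell averages of $\psi$ and $p(\cdot/L)$. The $\psi_z$ have a common mean and a finite range of dependence. The last expression therefore has mean zero and variance $O(L^{-d})$. ■

For the slope and the logarithmic slope, these are asymptotic forms of the two postulates of Janzing and Schölkopf (2015). The lemma also indicates why dimension matters. Bounded error at distance $L$ requires relative precision $1/L$, and fluctuations of size $L^{-d/2}$ permit this exactly when $d\ge2$.

The causal direction is covered by a standard observation (Seeger, 2000).

**Lemma 2 (unlabelled causes do not help)** *Take any prior under which $P_C$ and the mechanism are independent. For every loss, the Bayes risk of predicting $e_0$ from $c_0$ and the labelled pairs is unchanged by revealing unlabelled causes or $P_C$.*

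**Proof** Given $P_C$ and all causes, the law of $(e_0,\dots,e_n)$ depends only on $(c_0,\dots,c_n)$. Hence the additional information does not change the predictive law of $e_0$. ■

## 3. Baselines for the Interpolation Problem

The bounds in this section apply to all learners.

### 3.1 Interpolation from Labelled Points

**Lemma 3 (sparse samples are uninformative)** *Let the mechanism be local and $m+n=o(L^d)$. For every estimator and every $r=o(L)$,*

$$P(|\hat c_0-c_0|\le r)\to0.$$

**Proof** Let $Z=\lfloor c_0\rfloor$. Averages of $p$ over cubes of side $1/L$ converge to $p$ in $L^1$. Up to $o(1)$ in total variation, we may thus take $c_0-Z$ uniform and independent of $Z$.

With probability $1-O((m+n)L^{-d})$, no training cell lies within $2R$ of $Z$. On this event, the variables $\zeta_z$ entering $e_0$ can be replaced by fresh copies without changing the joint law. After that replacement, $Z$ is independent of $e_0$ and the training data. The success probability is therefore $O(((r+1)/L)^d)+o(1)$. ■

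Nor can the error tend to zero throughout our class. If the sensor's report depends on $c$ only through its cell, the position within the cell cannot be recovered from any amount of data.

### 3.2 Interpolation Without Homogeneity

**Lemma 4 (resolution alone is not enough)** *Let $d\ge2$ and let $p$ be uniform on $(0,1)^d$. There are $R$ and $\gamma>0$, depending only on $d$, with the following property. For all $n\ge1$ and $L$, there is a finite family of noiseless mechanisms that satisfy Assumption 1 and have the same $P_E$, such that every estimator has*

$$P(|\hat c_0-c_0|\ge\gamma Ln^{-1/d})\ge\gamma$$

*for one of them.*

**Proof** Divide $(0,L)^d$ into $J^d$ equal cubes, where $J=\lceil(2n)^{1/d}\rceil$. On each cube, let $g$ be either the identity or the following twist. Each sphere about the centre is rotated in the first coordinate plane. The angle is $\pi$ up to half the inradius and decreases linearly to zero at the inradius.

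These maps preserve volume and are uniformly bi-Lipschitz. Thus $P_E$ is uniform, and a distance threshold satisfies Assumption 1.

Choose the twists by independent fair coins. With probability at least $1/2$, the cube containing $e_0$ has no labelled point, and its coin is then independent of the observations. On a fixed fraction of that cube, the two possible causes differ by a constant times $L/J$. No estimate is within less than half this distance of both. ■

### 3.3 Interpolation in One Dimension

**Lemma 5 (scalar causes)** *Let $d=1$, let $p$ be uniform on $(0,1)$, let $n$ be fixed and let $m\ge L\log^2L$. There are noiseless, strictly increasing mechanisms satisfying Assumptions 1 and 2 with $R=8$ such that, for every estimator and every $r=o(L/\sqrt m)$,*

$$P(|\hat c_0-c_0|\le r)\to0.$$

The proof is in Appendix B. With $m=\lceil L\log^4L\rceil$, the error is at least $\sqrt L$ up to logarithmic factors.

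## 4. Semi-Supervised Interpolation

**Definition 1 (interpolation by diffusion)** *Fix $\eta>0$ and put $k=\lceil\log^3L\rceil$ and $t=L^2/\log^2L$.*

1. *Attach to the unlabelled effects the successive arrival times $T_i$ of a Poisson process of rate $L^d$. Let $\tau_i$ be the $k$th smallest time among the unlabelled neighbours of $e_i$, including itself. Give $e_i$ the weight*
$$\mu_i=k^{-1}(1-T_i/\tau_i)_+,$$
*or zero if it has fewer than $k$ such neighbours.*

2. *On $L^2(\mu)$, let $\Delta f(i)=\sum_j\mu_j(f(i)-f(j))$, where $j$ runs over the neighbours of $e_i$. For an observed effect $e$, let $\pi_e$ be the indicator of its neighbours, normalized to have $\mu$-integral one. Put*
$$H(e,e')=\langle\pi_e,\exp(-t\Delta)\pi_{e'}\rangle,\qquad h(e,e')=\Big(-4t\log\frac{H(e,e')}{\sqrt{H(e,e)H(e',e')}}\Big)^{1/2}.$$

3. *Consider the observed effects within $\eta L$ steps of $e_0$ in the neighbour graph. Allow a hop of length $h(e,e')$ between two of them if $\sqrt t\le h(e,e')\le2\sqrt t$. Let $D_{ij}$ be the shortest total length of hops from $e_i$ to $e_j$.*

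4. *Let $I$ index the first $d+1$ labelled effects within $\eta L/(2R)$ steps of $e_0$. Output $\hat c_0=\sum_{i\in I}\theta_ic_i$, where $\theta$ minimizes*
$$\sum_{i\in I}\theta_iD_{0i}^2-\tfrac12\sum_{i,j\in I}\theta_i\theta_jD_{ij}^2\quad\text{subject to}\quad\sum_{i\in I}\theta_i=1.\tag{1}$$

*If a required quantity is undefined, the output is arbitrary.*

The method runs in polynomial time. Reading distances from a heat kernel goes back to Varadhan (1967), and chaining distances follows Tenenbaum et al. (2000). Step 1 serves the same purpose as the density normalization of Coifman and Lafon (2006). Like the thinning of Matérn (1960), it compares random times of nearby points. Since only ratios of times enter, a locally constant density cancels exactly, although each cell keeps at most $k$ points.

**Theorem 1 (boundedly many labels suffice)** *Let $d\ge2$ and $m=\lceil L^d\log^4L\rceil$. There is an exponent $a=a(d,R)$ with the following property. For every density $p$ as in Section 2 and every $\varepsilon>0$, there are $n$ and $\eta$, depending only on $p,\varepsilon,d,R$, such that under Assumptions 1 and 2 the estimate of Definition 1 satisfies*

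$$\liminf_{L\to\infty}P\big(|\hat c_0-c_0|\le\log^aL\big)\ge1-\varepsilon.$$

*If $p$ is positive everywhere, one can take $n=d+1$.*

Together with Lemmas 2 and 3, this gives the following separation.

**Corollary 1 (the two directions)** *Let $d\ge2$ and let the mechanism be local and satisfy Assumption 1. To reach polylogarithmic error with fixed confidence in the anticausal direction, SSL needs $O(1)$ labels, while every supervised learner needs $\Omega(L^d)$. In the causal direction, unlabelled data do not change the Bayes risk under any prior that makes $P_C$ and the mechanism independent.*

The rest of this section proves Theorem 1. We write $\Lambda$ for a power of $\log L$ whose exponent depends only on $d$ and $R$ and may change between occurrences. Throughout, $L$ is sufficiently large. Constants in $\lesssim$ and $O(\cdot)$ may depend on $d,R,p,\eta$ and the rescaled causes $y_i=c_i/L$, $0\le i\le n$. In Subsection 4.2 and Appendix A they depend only on $d$ and $R$.

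### 4.1 Removing the Cause Density

Condition on $y_0,\dots,y_n$, and suppose that $p>0$ on the closed cube of radius $3R\eta$ about $y_0$.

A *point* is a pair $x=(c,u)$ of a cause and a noise value, and $z(x)$ denotes its cell. Define $x\sim x'$ to hold if $|c-c'|_\infty\le2$ and to fail if $|c-c'|_\infty>R$. In the remaining cases use $F$, with the lexicographically smaller cause in first position. This relation is symmetric. With probability tending to one it coincides with the observed relation on the sample, so we use it from now on.

Let $Q_r(z)$ be the union of the cells within maximum distance $r$ of $z$. Put $Q=Q_{\lceil2R\eta L\rceil}(\lfloor c_0\rfloor)$ and let $\ell\asymp L$ be its side length.

Extend the unlabelled sample and its times to an infinite sequence, and set $\tilde T_i=p(c_i/L)T_i$. The triples $(c_i,u_i,\tilde T_i)$ with $c_i\in Q$ form a Poisson process with intensity $dc\,P_N(du)\,d\tilde T$. Let $\chi_z$ consist of $\zeta_z$ and the triples in cell $z$, with positions taken relative to $z$. These variables are i.i.d.

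Glue opposite faces of $Q$ to form a torus, and define $\sim$ there from the periodic continuation of $\zeta$. Let $\mu^0$ be the weights that Step 1 assigns on the torus when it uses the times $\tilde T_i$. The law of $(\sim,\mu^0)$ is invariant under lattice shifts.

Put $\beta=\frac14(2R+1)^{-d}$. Call the configuration $(\chi_z)$ *good* if every cell contains

- at least $\beta k/2$ points with $\tilde T\le\beta k$,
- at most $3\beta k$ points with $\tilde T\le2\beta k$, and
- at least $k$ points with $\tilde T\le2k$.

Poisson tail bounds give, for some $\gamma=\gamma(d,R)>0$,

$$P(\text{not good})\le3\ell^d\exp(-\gamma k).\tag{2}$$

**Lemma 6 (the weights forget the density)** *Every cell has mass at most $1$ under $\mu$ and under $\mu^0$. In a good configuration, every cell has $\mu^0$-mass at least $\beta/4$. With probability tending to one, $|\mu-\mu^0|$ has mass $O(1/L)$ on every cell of $Q$ farther than $4R$ from its boundary.*

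**Proof** Points in one cell are neighbours. Hence only the first $k$ of them can have positive weight, which proves the upper bound.

The neighbours of a point lie in $(2R+1)^d$ cells. In a good configuration, the $k$th smallest rescaled time $\tilde\tau_i$ among them therefore satisfies $2\beta k\le\tilde\tau_i\le2k$. Every point with $\tilde T_i\le\beta k$ has weight at least $1/(2k)$, which proves the lower bound.

Goodness also gives $\tau_i=O(k)$ in $Q$. The $m$th arrival time exceeds $\frac12\log^4L$ with probability tending to one, and then extending the sample changes no weight in $Q$. Away from the boundary, $p(c/L)$ varies by a factor $1+O(1/L)$ among the neighbours of a point. Thus

$$T_i/\tau_i=(1+O(1/L))\,\tilde T_i/\tilde\tau_i.$$

Each weight changes by $O(1/(kL))$, and at most $2k$ weights per cell are involved. ■

### 4.2 Harmonic Coordinates

We regard objects on the torus as periodic objects on $\mathbb R^d$. Sums and integrals of periodic quantities extend over one period.

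First let $\mu$ be any finitely supported measure on the torus with cell masses in $[\beta/8,1]$. Define $\Delta$ and $\pi_x$ as in Step 2, and put

$$\nu=\tfrac12\mathbf 1_{x\sim x'}\,\mu\otimes\mu,\qquad\partial f(x,x')=f(x')-f(x),\qquad\mathcal D(f)=\int|\partial f|^2d\nu.$$

For periodic $f$ we have $\mathcal D(f)=\langle f,\Delta f\rangle$. Write $\mathcal D_W$ for the integral restricted to $W\times W$. Let $\bar f(z)$ be the $\mu$-average of $f$ over cell $z$, and let $\nabla$ be the lattice gradient.

Points in equal or adjacent cells are neighbours. For any union of cells $W$, Jensen's inequality therefore gives

$$\int_W|f-\bar f|^j\,d\mu+\sum_{\text{lattice edges in }W}|\nabla\bar f|^j\lesssim\int_{W\times W}|\partial f|^j\,d\nu,\qquad j=1,2.\tag{3}$$

Let $f_W$ be the unweighted mean of $\bar f$ over the cells of $W$. By (3) and the lattice Poincaré inequality,

$$\int_W|f-f_W|^2d\mu\lesssim s^2\mathcal D_W(f)\tag{4}$$

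if $W$ is a cube of side $s$ or, since $d\ge2$, an annulus $Q_{4s}\setminus Q_s$. As $\pi_x$ is a bounded probability density supported in $Q_R(z(x))$, we also have

$$|\langle\pi_x-\pi_{x'},f\rangle|^2\lesssim\mathcal D_{Q_{2R}(z(x))}(f)\quad\text{if }|z(x)-z(x')|_\infty\le R.\tag{5}$$

For the rest of this subsection take $\mu=\mu^0$. In a good configuration, let $\phi$ be the periodic $\mathbb R^d$-valued function that minimizes $\mathcal D(U)$, where

$$U(x)=z(x)+\phi(x),\qquad\sum_z\bar\phi(z)=0.$$

At every atom of $\mu$, the minimizer satisfies

$$U(x)=\langle\pi_x,U\rangle.\tag{6}$$

We use (6) to define $U$ and $\phi$ at all other points. Put

$$S=1+\max_z\mathcal D_{Q_{2R}(z)}(U)^{1/2},\qquad A(z)=\int_{z(x)=z}\partial U\,\partial U^{T}d\nu,\qquad M(z)=\mu(\text{cell }z).$$

By (5) and (6), $|U(x)-U(x')|\lesssim S$ whenever the two cells are within $R$ of each other.

Let $A_*$ and $M_*$ be the means of $A$ and $M$ over the torus, and let $\Sigma=A_*/M_*$. The eigenvalues of $\Sigma$ lie between two positive constants. The upper bound follows by comparison with $\phi=0$. The lower bound follows from (3) and Jensen's inequality, because $\nabla(v\cdot\bar U)$ has mean $v$ for every $v\in\mathbb R^d$.

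In configurations that are not good, set $\phi=0$, $A=0$, $M=0$ and $S=1$. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable and $|\cdot|_1,|\cdot|_2$ for norms of lattice functions. For a lattice function $b$ with sum zero, let

$$|b|_{-1}=\sup\Big\{\sum_zb(z)f(z):|\nabla f|_2\le1\Big\}.$$

**Lemma 7 (concentration of averages)** *Let $b$ be deterministic with sum zero, and let $\log L\le q\le2\log L$. Then*

$$\Big\|\sum_zb\,\bar\phi\Big\|_q\lesssim\sqrt q\,\|S\|_q\,|b|_{-1},\qquad\Big\|\sum_zbA\Big\|_q+\Big\|\sum_zbM\Big\|_q\lesssim\sqrt q\,\|S\|_{2q}^2\,|b|_2.$$

The proof is in Appendix A. To remove $S$ from these bounds, we combine them with the hole-filling argument. This way of closing the estimates is known in homogenization; see Josien and Otto (2022).

**Lemma 8 (harmonic coordinates track the cause)** *With probability tending to one, $S+\sup|\phi|\le\Lambda$ and, for all lattice functions $f$ on the torus,*

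$$\Big|\sum_z(A-A_*)f\Big|+\Big|\sum_z(M-M_*)f\Big|\le\Lambda|\nabla f|_1.\tag{7}$$

**Proof** Consider a good configuration and cubes centred at an arbitrary cell $z$. For $r\ge2R$, let $\kappa$ be a function of the cell that is $1$ on $Q_{2r}$, is $0$ outside $Q_{3r}$, and is $1/r$-Lipschitz. Let $v$ be a constant vector and put $f=U-v$. Test (6) against $\kappa^2f$ and use the identity

$$\partial(\kappa^2f)\cdot\partial f=|\partial(\kappa f)|^2-f(x)\cdot f(x')\,(\partial\kappa)^2.$$

This gives

$$\mathcal D_{Q_r}(U)\lesssim r^{-2}\int_{Q_{4r}\setminus Q_r}|U-v|^2d\mu.\tag{8}$$

By (4), it follows that $\mathcal D_{Q_r}(U)\lesssim\mathcal D_{Q_{4r}}(U)-\mathcal D_{Q_r}(U)$. Hence $\mathcal D_{Q_r}(U)$ is at most a fixed fraction, smaller than one, of $\mathcal D_{Q_{4r}}(U)$. Iteration yields $\alpha=\alpha(d,R)>0$ such that

$$S\lesssim1+r^{-\alpha}G_r^{1/2},\qquad G_r=\max_z\mathcal D_{Q_r(z)}(U).\tag{9}$$

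Let $\Phi_s$ be the maximum of $|\phi_W|$ over cubes $W$ of side $s\le r$. Take $v=z$ in (8), cover $Q_{4r}$ by disjoint cubes of side $s$, and apply (4) on each. We obtain

$$G_r\lesssim(s/r)^2G_r+r^{d-2}(r+\Phi_s)^2.$$

Choose $r$ to be a large constant multiple of $s$, so that the first term can be absorbed. Then (9) gives

$$S\lesssim s^{d/2}+s^{d/2-1-\alpha}\Phi_s.\tag{10}$$

This also holds in configurations that are not good.

We have $\phi_W=\sum b\bar\phi$ for $b=s^{-d}\mathbf 1_W-\ell^{-d}$. The means of a lattice function $f$ over nested cubes of sides $r$ and at most $2r$ differ by $O(r^{1-d/2}|\nabla f|_2)$. Summing over doubling cubes and using $d\ge2$, we get

$$|b|_{-1}\lesssim s^{1-d/2}\log L.\tag{11}$$

For $q\ge\log L$, taking a maximum over $\ell^d$ variables increases the bound on the $L^q$ norm by a factor $\ell^{d/q}\lesssim1$. Lemma 7 therefore gives

$$\|\Phi_s\|_q\lesssim s^{1-d/2}(\log L)^{3/2}\|S\|_q.$$

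Inserting this into (10), we find

$$\|S\|_q\lesssim s^{d/2}+s^{-\alpha}(\log L)^{3/2}\|S\|_q.$$

The norm is finite because $\mathcal D(U)\lesssim\ell^d$. With $s=\lceil(\log L)^{2/\alpha}\rceil$ and $q=2\log L$, the last term is absorbed, so $\|S\|_q\le\Lambda$. Consequently $\|\Phi_1\|_q\le\Lambda$. Since $\sup|\phi|\lesssim\Phi_1+S$, Markov's inequality proves the first assertion.

For (7), solve $\nabla^*\nabla B=A-A_*$ on the lattice torus. Each value of $\nabla B$ has the form $\sum bA$, where $b$ is a difference of the lattice Green function. This $b$ has sum zero, and $|b|_2\lesssim\log L$ by (11) with $s=1$. Lemma 7 with $q=\log L$ gives $\max|\nabla B|\le\Lambda$ with probability tending to one. Summation by parts proves the bound for $A$. The same argument applies to $M$. ■

### 4.3 The Heat Kernel

We work on the events of Lemmas 6 and 8, with a good configuration. Let $\mu$ now be the measure on the torus that equals the learner's weights on cells farther than $4R$ from the boundary of $Q$, and equals $\mu^0$ elsewhere. Inequalities (3) to (5) apply to it. The objects $U,A,M,\Sigma$ still refer to $\mu^0$, whose Laplacian we denote by $\Delta^0$.

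Define

$$\Xi=\{\xi\in(2\pi/\ell)\mathbb Z^d:|\xi|\le L^{-1}\log^2L\},\qquad f_\xi=\exp(i\xi\cdot U),\qquad\lambda_\xi=\xi^T\Sigma\xi.$$

The functions $f_\xi$ are periodic, and $|\Xi|\le\Lambda$.

**Lemma 9 (plane waves are almost eigenfunctions)** *For $\xi\in\Xi$ and every function $w$ on the torus,*

$$\Big|\int w\,(\Delta-\lambda_\xi)f_\xi\,d\mu\Big|\le\frac{\Lambda}{L^2}\Big(\int|\partial w|\,d\nu+\frac1L\int|w|\,d\mu\Big).$$

**Proof** By Lemma 8,

$$f_\xi(x)=\exp(i\xi\cdot z(x))+O(\Lambda/L),\tag{12}$$

and $|\partial f_\xi|\le\Lambda/L$ on pairs of neighbours. In the Taylor expansion of $\Delta^0f_\xi$, the linear term vanishes by (6). Thus, at every point,

$$\Delta^0f_\xi(x)=\tfrac12\exp(i\xi\cdot z(x))\int_{x'\sim x}(\xi\cdot\partial U)^2\,d\mu^0(x')+O(\Lambda L^{-3}).\tag{13}$$

With Lemma 6, this shows that $|(\Delta-\lambda_\xi)f_\xi|\le\Lambda L^{-2}$. By (3), we may therefore replace $w$ by $\bar w$. The integral then equals

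$$\int\partial\bar w\,\partial f_\xi\,d\nu-\lambda_\xi\int\bar wf_\xi\,d\mu.$$

Replacing $\mu$ by $\mu^0$, also in $\nu$, changes this by at most $\Lambda L^{-2}|\nabla\bar w|_1+\Lambda L^{-3}|\bar w|_1$. By (12) and (13), what remains is

$$\sum_z\bar w(z)\exp(i\xi\cdot z)\,\xi^T\big(A(z)-M(z)\Sigma\big)\xi+O(\Lambda L^{-3}|\bar w|_1).$$

Since $A-M\Sigma=(A-A_*)-(M-M_*)\Sigma$, inequalities (7) and (3) finish the proof. ■

Let $|c|_\Sigma=(c^T\Sigma^{-1}c)^{1/2}$.

**Lemma 10 (diffusion on effects is Gaussian in the causes)** *There is a number $H_0\asymp t^{-d/2}$ such that, uniformly over all observed effects whose causes lie within maximum distance $R\eta L$ of $c_0$,*

$$H(e,e')=H_0\Big[\exp\Big(-\frac{|c-c'|_\Sigma^2}{4t}\Big)+O(\Lambda/L)\Big].$$

**Proof** *Reduction to the torus.* The learner's Laplacian and the Laplacian on the torus both have spectrum in $[0,2(2R+1)^d]$. For $B\ge\log(1/\delta)$, the function $\exp(-x)$ can be approximated within $\delta$ on $[0,B]$ by a polynomial of degree $O(\sqrt{B\log(1/\delta)})$ (Sachdeva and Vishnoi, 2014). With $\delta=L^{-d-1}$, one polynomial of degree $O(L/\sqrt{\log L})=o(L)$ thus approximates both heat operators. Applied to the functions $\pi_e$ in question, it never reaches the boundary layer of $Q$. Up to $O(L^{-d-1})$, we may therefore compute $H$ on the torus.

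*Low frequencies.* For $w_s=\exp(-s\Delta)w_0$, differentiation in $s$ and Lemma 9 give

$$\Big|\int w_sf_\xi\,d\mu-\exp(-s\lambda_\xi)\int w_0f_\xi\,d\mu\Big|\le\frac{\Lambda}{L^2}\int_0^s\Big(\int|\partial w_r|\,d\nu+\frac1L\int|w_r|\,d\mu\Big)dr.\tag{14}$$

If $w_0=\pi_x$, then $w_r$ is a probability density, and we can use the entropy argument of Nash (1958). The inequality $(a-b)\log(a/b)\ge2(a-b)^2/(a+b)$ and Cauchy–Schwarz give

$$\Big(\int|\partial w_r|\,d\nu\Big)^2\lesssim\int\partial w_r\,\partial\log w_r\,d\nu=-\frac{d}{dr}\int w_r\log w_r\,d\mu.$$

The last integral lies between $-\log V$ and a constant, where $V\asymp L^d$ is the total mass of $\mu$. Hence $\int_0^t\int|\partial w_r|\,d\nu\,dr\lesssim\sqrt{t\log L}$. For $v_x=\exp(-t\Delta/2)\pi_x$, equations (12) and (14) now give

$$\int v_xf_\xi\,d\mu=\exp\big(-t\lambda_\xi/2+i\xi\cdot z(x)\big)+O(\Lambda/L).\tag{15}$$

*High frequencies.* In this step, norms are taken in $L^2(\mu)$. By (7), (12) and Lemma 6, the Gram matrix of the functions $f_\xi/\sqrt V$, $\xi\in\Xi$, is the identity up to $O(\Lambda/L)$. Let $\Pi$ be the orthogonal projection onto their span. Put

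$$J=\lceil(d+1)\log_2L\rceil,\qquad s=t/(2J),\qquad K=\exp(-s\Delta).$$

If $\|w_0\|=1$, then $\mathcal D(w_r)\le1/r$. By Cauchy–Schwarz, the right side of (14) is then at most $\Lambda L^{d/2-1}$. Duality gives the same bound for $\|Kf_\xi-\exp(-s\lambda_\xi)f_\xi\|$, and so

$$\|(1-\Pi)K\Pi\|\le\Lambda/L.\tag{16}$$

Any $w$ can be approximated by passing to $\bar w$, truncating its Fourier series to $\Xi$, and replacing each $\exp(i\xi\cdot z)$ by $f_\xi$. By (3) and (12),

$$\|(1-\Pi)w\|\lesssim\frac{L}{\log^2L}\,\mathcal D(w)^{1/2}+\frac\Lambda L\|w\|.$$

Since $\mathcal D(Kw)\le\|w\|^2/s$ and $s\asymp L^2/\log^3L$, we conclude that

$$\|(1-\Pi)K\|\le1/2.\tag{17}$$

Each $K^j\pi_x$ is a probability density and $|f_\xi|=1$, so $\|\Pi K^j\pi_x\|\le\Lambda L^{-d/2}$. By (16) and (17), the numbers $b_j=\|(1-\Pi)K^j\pi_x\|$ satisfy

$$b_0\lesssim1,\qquad b_{j+1}\le b_j/2+\Lambda L^{-d/2-1}.$$

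Therefore $\|(1-\Pi)v_x\|=b_J\le\Lambda L^{-d/2-1}$.

*Summation.* Combining the last bound with (15) and the estimate on the Gram matrix, we obtain

$$\langle v_x,v_{x'}\rangle=\frac1V\sum_{\xi\in\Xi}\exp\big(-t\lambda_\xi+i\xi\cdot(z(x)-z(x'))\big)+O(\Lambda L^{-d-1}).$$

The left side is $H$ on the torus. Outside $\Xi$ we have $t\lambda_\xi\gtrsim\log^2L$, so the sum can be extended to all of $(2\pi/\ell)\mathbb Z^d$. Poisson summation turns it into a periodized Gaussian with prefactor

$$H_0=\ell^dV^{-1}(4\pi t)^{-d/2}(\det\Sigma)^{-1/2}.$$

The nontrivial periodic images lie at distances of order at least $L$ and contribute less than any power of $1/L$. Replacing cells by causes costs $O(H_0/\sqrt t)$. Since $H_0\gtrsim L^{-d}$, all errors have the stated form. ■

### 4.4 Proof of Theorem 1

The variables $y_0,\dots,y_n$ are i.i.d. with density $p$, whatever the value of $L$. Let $\mathcal Y$ be the event that

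- $p>0$ on the closed cube of radius $3R\eta$ about $y_0$,
- at least $d+1$ labelled points lie within maximum distance $\eta/(3R)$ of $y_0$, and
- any $d+1$ of the $y_i$ are affinely independent.

Choosing first $\eta$ small and then $n$ large gives $P(\mathcal Y)\ge1-\varepsilon$. If $p$ is positive everywhere, we may instead take $n=d+1$ and $\eta$ large.

Fix an outcome in $\mathcal Y$. The conclusions of Lemmas 6, 8 and 10 hold with conditional probability tending to one, and we assume them.

Every effect used in Step 3 has its cause within $R\eta L$ of $c_0$. Conversely, all cells in this region contain sample points, and points in adjacent cells are neighbours. Thus Step 3 includes every observed effect whose cause is within $\eta L-2$ of $c_0$. For the same reasons, Step 4 finds $d+1$ labelled points, and their causes lie within $\eta L/2$ of $c_0$.

If either $h(e,e')$ or $|c-c'|_\Sigma$ lies in $[\sqrt t,2\sqrt t]$, Lemma 10 gives

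$$h(e,e')=|c-c'|_\Sigma+O(\Lambda).\tag{18}$$

By the triangle inequality, every path of hops from $e_i$ to $e_j$ has length at least $(1-\Lambda/\sqrt t)\,|c_i-c_j|_\Sigma$.

For distinct $i,j\in I\cup\{0\}$, the segment from $c_i$ to $c_j$ has length of order $L$. Divide it into $O(\log L)$ pieces of $\Sigma$-length between $1.4\sqrt t$ and $1.6\sqrt t$, and choose a sample point in the cell of each division point. By (18), these points form a path of hops. The two bounds together give

$$D_{ij}=|c_i-c_j|_\Sigma+O(\Lambda).$$

With exact distances, the objective (1) equals $|c_0-\sum_i\theta_ic_i|_\Sigma^2$. After division by $L^2$, it is strongly convex on the constraint set, uniformly in $L$. Its minimizer is the vector of barycentric coordinates of $y_0$. Using the $D_{ij}$ perturbs the coefficients, and hence the minimizer, by $O(\Lambda/L)$. Therefore $|\hat c_0-c_0|=O(\Lambda)$.

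One more factor of $\log L$ absorbs the constant, so the exponent depends only on $d$ and $R$. Fatou's lemma, applied to the integral over $\mathcal Y$, completes the proof. ■

## 5. Conclusions

For homogeneous mechanisms of finite resolution and causes of dimension at least two, the neighbour graph of the effects reveals distances between causes, measured in one unknown Euclidean norm, with polylogarithmic error. Labels are needed only to choose affine coordinates. Lemma 4 shows that homogeneity is essential for this conclusion. Lemma 5 shows that the conclusion fails in the scalar setting in which the question was first analysed.

Janzing and Schölkopf (2015) identified the difficulty of deciding which structure in $P_E$ comes from the cause and which from the mechanism. In our model the two are separated by scale. Ratios of arrival times remove the slowly varying cause density, and diffusion averages out the local irregularities of the mechanism.

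The result has limitations. It is asymptotic for fixed $d$, and the exponent of the logarithm may be large. The neighbour test, the scale $L$ and the bound $R$ are given to the learner, and a suitable value of $\eta$ depends on $p$. We have not treated cause densities that vary at the resolution scale, or mechanisms with long-range dependence.

## Appendix A. Proof of Lemma 7

We use the following consequence of Boucheron et al. (2005, Theorem 2). Let $X$ be a function of independent variables $\chi_z$, and let $X^z$ be its value after $\chi_z$ is replaced by an independent copy. For $q\ge2$,

$$\|X-\mathbf EX\|_q\lesssim\sqrt q\,\Big\|\Big(\sum_z|X^z-X|^2\Big)^{1/2}\Big\|_q.\tag{19}$$

The three sums in the lemma have mean zero by shift invariance. Each is bounded by $L^{O(1)}|b|_2$, because $\mathcal D(U)\lesssim\ell^d$. By (2), the event that the original or some resampled configuration is not good contributes at most

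$$L^{O(1)}\exp(-\gamma k/q)\,|b|_2\le|b|_2$$

to the norm on the right of (19). Since $S\ge1$ and $|b|_2\lesssim|b|_{-1}$, we may assume that all these configurations are good.

Put $\hat S=\max(S,\max_zS^z)$. Then $\|\hat S\|_q\lesssim\|S\|_q$ for every $q\ge\log L$.

**Resampling one cell.** Write $\delta^z=U^z-U$ and $W_z=Q_{4R}(z)$. The measures $\nu$ and $\nu^z$ agree outside $W_z\times W_z$, and the average in (6) is unchanged for $x\notin W_z$. For periodic $v$, minimality of $U$ and $U^z$ gives

$$\Big|\int\partial v\,\partial\delta^z\,d\nu\Big|=\Big|\int\partial v\,\partial U^z\,d(\nu-\nu^z)\Big|\lesssim\hat S\,\operatorname{osc}_{W_z}v.\tag{20}$$

Taking for $v$ the components of $\delta^z$, we get

$$\mathcal D(\delta^z)\lesssim\hat S^2.\tag{21}$$

For a function $\rho$ on the atoms of $\mu$ with $\int\rho\,d\mu=0$, define

$$[\rho]^2=\sup_{\mathcal D(f)\le1}\langle\rho,f\rangle^2+\sum_z\max_{\text{cell }z}\rho^2.$$

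Solve $\Delta v=\rho$, so that $\mathcal D(v)$ equals the supremum above. On the atoms, $v(x)=\langle\pi_x,v\rangle+O(|\rho(x)|)$. At all other points define $v(x)=\langle\pi_x,v\rangle$. By (5), we have $\sum_z(\operatorname{osc}_{W_z}v)^2\lesssim[\rho]^2$. Hence (20) implies

$$\sum_z|\langle\rho,\delta^z\rangle|^2\lesssim\hat S^2[\rho]^2.\tag{22}$$

**The sum $X=\sum b\bar\phi$.** Take $\rho(x)=b(z(x))/M(z(x))$. By (3), $[\rho]\lesssim|b|_{-1}$. The weights change only in $W_z$, so

$$X^z-X=\langle\rho,\delta^z\rangle+O\big(\hat S\max_{W_z}|b|\big).$$

By (22), $\sum_z|X^z-X|^2\lesssim\hat S^2|b|_{-1}^2$. Now (19) proves the first bound.

**The sum $X=\sum bA$.** Writing $b$ for $b(z(x))$, we have

$$X^z-X=\int b\,\partial U^z(\partial U^z)^Td(\nu^z-\nu)+\int b\,\big(\partial U(\partial\delta^z)^T+\partial\delta^z\,\partial U^T\big)d\nu+\int b\,\partial\delta^z(\partial\delta^z)^Td\nu.$$

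We show that, for each of the three terms, the sum of squares over $z$ is $O(\hat S^4|b|_2^2)$.

The first term is $O(\hat S^2\max_{W_z}|b|)$, which suffices.

For the second term, the functional $f\mapsto\int b\,\partial U_i\,\partial f\,d\nu$ equals $\langle\rho,f\rangle$, where

$$\rho(x)=-\tfrac12\int_{x'\sim x}\big(b(z(x))+b(z(x'))\big)\,\partial U_i(x,x')\,d\mu(x').$$

This formula and Cauchy–Schwarz give $[\rho]\lesssim S|b|_2$, so (22) applies.

The third term is at most $\sum_{z'}|b(z')|\,\Gamma(z',z)$, where

$$\Gamma(z',z)=\int_{z(x)=z'}|\partial\delta^z|^2d\nu.$$

The sums of $\Gamma$ over $z'$ are $O(\hat S^2)$ by (21). To sum over $z$, fix $x\sim x'$ with $z(x)=z'$. If $|z-z'|_\infty>5R$, then (6) gives

$$\partial\delta^z(x,x')=\langle\pi_{x'}-\pi_x,\delta^z\rangle,$$

and $[\pi_{x'}-\pi_x]\lesssim1$ by (5). These cells $z$ contribute $O(\hat S^2)$ in total by (22). The boundedly many other cells are covered by (21). All row and column sums of $\Gamma$ are thus $O(\hat S^2)$, and Schur's test gives the required estimate. Inequality (19) now proves the bound for $A$.

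**The sum $X=\sum bM$.** Here $|X^z-X|\lesssim\max_{W_z}|b|$, and (19) applies directly. ■

## Appendix B. Proof of Lemma 5

Put $\lambda=m/L$ and let $\mathcal P$ be a Poisson process of rate $\lambda$ on the line. Define $g(0)=0$ and

$$g(c')-g(c)=c'-c+\mathcal P((c,c'])/\lambda\qquad(c<c').$$

Call two effects neighbours if they differ by at most $8$. Assumption 2 holds, with $\zeta_z$ the part of $\mathcal P$ in cell $z$, shifted to the origin. With probability tending to one, each cell meeting $[0,L]$ contains at most $2\lambda$ points of $\mathcal P$. This gives Assumption 1.

Reveal the additional labelled pairs at $c=0$ and $c=L$. The sampled causes divide $[0,L]$ into gaps. For gap $j$, let $s_j$ be $\lambda$ times its length, and let $N_j$ be the number of points of $\mathcal P$ in it. The learner observes $v_j=s_j+N_j$.

For fixed counts, the map from ordered causes to effects is a translation. Given the effects, the posterior weight of a feasible vector of counts is therefore proportional to

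$$\prod_j\frac{(v_j-N_j)^{N_j}}{N_j!}.\tag{23}$$

The labels reveal only the sums of the counts between consecutive labelled points.

Pair the $j$th gap to the left of the test point with the $j$th gap to its right, stopping when either side reaches a labelled point. Call a pair $(j,j')$ *ambiguous* if

$$v_j,v_{j'}\in[2,3]\qquad\text{and}\qquad N_j+N_{j'}=1.$$

Let $B$ be the number of ambiguous pairs. Given $y_0,\dots,y_n$, the number of pairs is of order $m$. The $s_j$ on either side can be represented as i.i.d. standard exponential variables times a common factor that tends to one in probability. Given the $s_j$, the counts are independent Poisson variables with these means. By the law of large numbers, $B/m$ converges in conditional probability to a positive number.

Now reveal which pairs are ambiguous, and all counts outside them. By (23), the single point in each ambiguous pair lies on the left with probability between $1/3$ and $2/3$, independently across pairs. Up to a known shift, $-\lambda c_0$ is thus a sum of $B$ independent Bernoulli variables with parameters in this range. Each value of such a sum has probability $O(B^{-1/2})$.

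The conditional success probability of any estimator is therefore $O((1+r\lambda)/\sqrt B)$. This tends to zero in probability when $r=o(L/\sqrt m)$, and bounded convergence finishes the proof. ■
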